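# How Much Does an Altitude-Loss Optimal Glide Turn? An Exponential Law for Terrain of Bounded Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Segal, Bar-Gill and Shimkin plan engine-out glides over terrain by neglecting turns, and then charge an altitude loss for each radian turned. We ask how much an optimal glide can turn. We assume instantaneous turns, a constant wind slower than the maximal airspeed, and arbitrary terrain of slope at most $S$. We prove that if an optimal glide has total turning $\Theta$, then extra initial altitude is amplified on arrival, to first order, by at least $e^{\Theta/\lambda}$. The constant $\lambda$ is explicit. In still air it is $\sqrt{S^2/m^2-1}$, where $m<S$ is the best glide slope. Consequently, optimal glides have finite total turning for almost every initial altitude, and the measure of the altitudes at which they turn by $T$ or more decays exponentially in $T$. If each radian of track change costs altitude $c$, any reserve above $c\lambda(1-e^{-\Theta/\lambda})$ pays for all turns, provided the track may be adjusted. In still air, both $\lambda$ and this reserve are best possible.

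## Nomenclature

| Symbol | Meaning |
|---|---|
| ALO | Altitude-loss optimal |
| $P_A$, $P_B$ | Initial position and landing site in the plane, $P_A\ne P_B$ |
| $z$, $b$ | Initial altitude (positive upward) and altitude reserve |
| $h$, $S$ | Terrain elevation and its slope bound |
| $M(\xi)$ | Least altitude loss for a displacement $\xi$ in free space |
| $m$ | Best glide slope in still air |
| $J(z)$, $\Delta(z)$ | Optimal altitude loss and its excess over the straight glide |
| $\Theta$ | Total absolute turning of the ground track |
| $c$ | Altitude loss per radian of track change |
| $\lambda$ | Turning scale, Eq. (1) |

## I. Introduction

After an engine failure in the mountains, the best path to a landing site may wind between ridges. Segal, Bar-Gill and Shimkin [1] compute such ALO paths with turns treated as free. Their Section IV then adds a loss proportional to each heading change. The size of this correction depends on the total turning of the path, which the optimization does not constrain.

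This paper asks how large that turning can be. The answer rests on a feature of the model in [1]: the obstacles depend on the altitude of the aircraft. An aircraft that is slightly higher can take a bend slightly further inside. It then leaves the bend with a larger surplus, and can cut the next bend more deeply. We show that this gain compounds exponentially. Since the total possible gain is limited, large turning can be optimal only on a very small set of initial altitudes.

### A. Literature Review

The free-space optimal glide in constant wind was derived in [2], and terrain was added in [1]. Piccioli [3] computes reachable regions and minimal return altitudes from Hamilton–Jacobi equations, also with free turns. Tekaslan and Atkins [4] treat turns by searching over discretized maneuvers. To our knowledge, this literature contains no bound on the turning of an optimal glide in terms of the terrain slope.

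In geometry, the total curvature of shortest paths has been bounded on convex surfaces [5], [6]. Our terrain has no convexity, and no uniform bound holds over it. Piatko [7] studies length and total turn as joint criteria among fixed obstacles.

Two ideas used below are classical. First, moving a curve toward the inside of its bends shortens it in proportion to its turning. This is Steiner's formula, or the first variation of length [8, Sec. 3]. Second, the multipliers of a state-constrained control problem measure the sensitivity of its value; see [9]. Our argument may be read as an estimate of such a multiplier, although it uses no optimality conditions and no smoothness of the terrain.

### B. Main Contribution and Paper Outline

For instantaneous turns, constant wind below the maximal airspeed, and terrain of bounded slope, we prove the following.

1. A reserve $b$ can be converted into an arrival gain of at least $be^{\Theta/\lambda}$, where $\Theta$ is the turning of the resulting route (Theorem 1). Hence turning logarithmic in $1/b$ always suffices.
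2. The turning of every ALO trajectory is bounded by the logarithm of the sensitivity to initial altitude, times $\lambda$ (Theorem 2). This gives an exponential tail bound over initial altitudes.
3. If the track may be adjusted, the additive turn allowance $c\Theta$ can be replaced by any reserve above $c\lambda(1-e^{-\Theta/\lambda})$ (Theorem 3).
4. In still air the constants in these statements are optimal (Theorem 4).

Section II sets up the model. Section III proves the exponential law, and Section IV treats turn losses. Section V gives an extremal terrain and numerical values, and Section VI concludes. Appendix A verifies our hypotheses for the aircraft of [1], and Appendix B proves an auxiliary lemma.

## II. Model and Problem Statement

### A. The ALO Manifold

The aircraft and the wind enter through the function $M$, whose graph is called the ALO manifold in [1].

**Assumption 1.** $M:\mathbb R^2\to[0,\infty)$ is positively homogeneous, and is positive and $C^1$ away from $0$. For some $m>0$, the function $G(\xi)=M(\xi)-m|\xi|$ is convex.

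In still air, $M(\xi)=m|\xi|$. Appendix A shows that the aircraft of [1] satisfies Assumption 1, with the same $m$, in every constant wind slower than its maximal airspeed.

Put $\Gamma=\max_{|u|=1}G(u)\ge0$. Since $G$ is subadditive, it is $\Gamma$-Lipschitz. The function $M$ is also subadditive, with equality only for vectors pointing the same way.

### B. Terrain-Induced Obstacles

The elevation $h:\mathbb R^2\to\mathbb R$ includes any required clearance, so contact with it is allowed.

**Assumption 2.** $|h(x)-h(y)|\le S|x-y|$ for all $x,y$, and $S+\Gamma>m$.

The second condition excludes only a trivial case. If it fails, then $M(\xi)\ge S|\xi|$, height above ground never increases, and the straight glide is safe whenever any glide is. Define

$$\lambda=\sqrt{\Big(\frac{S+\Gamma}{m}\Big)^2-1}. \tag{1}$$

Both assumptions are in force throughout.

### C. The Optimization Problem

We parametrize glides by the altitude lost.

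**Definition 1 (Plans).** A *plan* with loss $J$ is a curve $\gamma:[0,J]\to\mathbb R^2$ from $P_A$ to $P_B$ such that $M(\gamma(t')-\gamma(t))\le t'-t$ whenever $t\le t'$. It is *safe from $z$* if $z-t\ge h(\gamma(t))$ for all $t$.

If such a plan exists, $P_B$ is *reachable* from $z$. The Arzelà–Ascoli theorem then gives a safe plan of least loss $J(z)$, called an *ALO plan*. The function $J(z)$ is nonincreasing. The *detour loss* is

$$\Delta(z)=J(z)-M(P_B-P_A)\ge0.$$

The turning of a polygonal path is the sum of its turn angles, each taken in $[0,\pi]$. For a general curve, $\Theta(\gamma)\in[0,\infty]$ is the supremum of the turning of its inscribed polygonal paths. This is Milnor's total curvature. It agrees with the usual notion for polygonal and smooth curves [8, Cor. 2.2 and Prop. 3.1]. By its definition, it is lower semicontinuous under uniform convergence.

### D. Routes and Turn Losses

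**Definition 2 (Routes).** A *route* $R$ is a polygonal path $P_A=x_0,x_1,\dots,x_N=P_B$ with $x_i\ne x_{i-1}$. Let $\delta_i$ be its turn angle at $x_i$, for $1\le i<N$. When it is flown from altitude $z$ with turn coefficient $c\ge0$, leg $i$ starts at altitude

$$z_i=z-\sum_{j<i}\big(M(x_j-x_{j-1})+c\,\delta_j\big)$$

and descends linearly by $M(x_i-x_{i-1})$. The route is *$(z,c)$-safe* if every leg lies on or above the terrain. Its loss is

$$L_c(R)=\sum_iM(x_i-x_{i-1})+c\,\Theta(R),$$

and its arrival altitude is $z-L_c(R)$. It is *reduced* if $0<\delta_i<\pi$ for all $i$.

For $c=0$, a route is a plan. For $c>0$ in still air, this is the turn accounting of [1, Sec. IV]. Appendix A gives a conservative conversion of that accounting in wind.

For $\eta>0$ put $\nu_\eta(R)=\sum_i\lceil\delta_i/\eta\rceil$. The following elementary facts are proved in Appendix B.

**Lemma 1.** Fix $\eta>0$.

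(a) If a plan $\gamma$ with loss $J$ is safe from $z$, there is a $(z+\eta,0)$-safe route with $L_0\le J$ and turning at most $\Theta(\gamma)$.

(b) A $(z,c)$-safe route can be replaced by a reduced $(z,c)$-safe route without increasing $N$, $\Theta$, $\nu_\eta$ or $L_c$.

(c) Let $R_j$ be $(z_j,c_j)$-safe routes with at most $N$ legs, where $(z_j,c_j)\to(z,c)$. Then there is a $(z,c)$-safe route with at most $N$ legs whose turning, loss and $\nu_\eta$ are at most the corresponding limits along a subsequence.

(d) If $c>0$, a reduced $(z,c)$-safe route can be replaced by a reduced $(z,c)$-safe route with all angles at most $\eta$, the same $\Theta$ and $\nu_\eta$, and no larger $L_c$.

## III. Solution Concept and Main Results

The following still-air calculation motivates the proof. A glide that skims a hillside of slope $S$ has a cross-slope of $\sqrt{S^2-m^2}=m\lambda$. A surplus $q$ therefore allows a sideways shift of $q/(m\lambda)$. Over a bend of angle $d\Theta$, this shift saves altitude $q\,d\Theta/\lambda$, which suggests $dq/d\Theta=q/\lambda$.

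Subsection A proves a discrete version of this equation, valid at corners of any angle below $\pi$. Subsection B integrates it, and Subsection C applies it to ALO plans.

### A. Cutting All Corners at Once

**Lemma 2.** Let $R$ be a reduced $(z,c)$-safe route with $N$ legs. Let $k\ge0$ and $q_1,\dots,q_N>0$ satisfy

$$q_{i+1}-q_i+k\delta_i\le\frac{q_i+q_{i+1}}{\lambda}\tan\frac{\delta_i}{2},\qquad 1\le i<N. \tag{2}$$

Then for every $\eta>0$ and all sufficiently small $\varepsilon>0$, there is a route with $N$ legs such that:

- its $i$th angle is at most $\delta_i$, for every $i$;
- it is $(z+\varepsilon(q_1+\eta),\,c+\varepsilon k)$-safe;
- flown with these parameters, it arrives at least $\varepsilon q_N$ higher than $R$.

*Proof.* Let $u_i$ be the unit direction of leg $i$, $n_i$ its left normal, and $\ell_i$ its length. Put $p_i=\nabla M(u_i)$ and $d_i=q_i/(m\lambda)$. The new vertices are $y_i=x_i+\varepsilon w_i$, where $w_0=w_N=0$ and

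$$w_i=\frac{d_i\,u_{i+1}-d_{i+1}\,u_i}{\sin\delta_i},\qquad 1\le i<N.$$

The components of $w_i$ normal to legs $i$ and $i+1$ have sizes $d_i$ and $d_{i+1}$. Both point to the inside of the turn.

*Step 1: Angles.* A leg between two turns of the same sense is displaced equally at both ends, so it keeps its direction. A leg between turns of opposite sense is rotated slightly, in the direction that reduces both turns. The first and last legs are rotated so as to reduce their one adjacent turn. Hence no angle increases when $\varepsilon$ is small.

*Step 2: Two corner inequalities.* Write $t=\tan(\delta_i/2)$. Then $(u_{i+1}-u_i)\cdot w_i=(d_i+d_{i+1})t$. Convexity and homogeneity give $\nabla G(u)\cdot v\le G(v)=\nabla G(v)\cdot v$. Thus $\nabla G(u_{i+1})-\nabla G(u_i)$ has nonnegative inner product with $u_{i+1}$ and with $-u_i$, and hence with $w_i$. By (2),

$$(p_{i+1}-p_i)\cdot w_i\ \ge\ m(d_i+d_{i+1})t\ \ge\ q_{i+1}-q_i+k\delta_i. \tag{3}$$

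We also have

$$u_{i+1}\cdot w_i=\frac{d_i-d_{i+1}}{2t}+\frac{(d_i+d_{i+1})t}{2}\ \ge\ -\frac{d_{i+1}}{\lambda}. \tag{4}$$

This is clear if $d_{i+1}\le d_i$. Otherwise (2) gives $(d_{i+1}-d_i)/(2t)\le(d_i+d_{i+1})/(2\lambda)\le d_{i+1}/\lambda$.

*Step 3: Altitudes.* The loss on leg $j$ changes by $\varepsilon p_j\cdot(w_j-w_{j-1})+o(\varepsilon)$. By Step 1 and summation by parts, the new leg $i$ starts at altitude at least

$$z_i+\varepsilon\Big[q_1+\eta+\sum_{j<i}\big((p_{j+1}-p_j)\cdot w_j-k\delta_j\big)-p_i\cdot w_{i-1}\Big]-o(\varepsilon).$$

Define the affine function

$$A_i(x)=z_i+\varepsilon q_i-p_i\cdot(x-x_{i-1}).$$

By (3), the starting altitude is at least $A_i(y_{i-1})+\varepsilon\eta-o(\varepsilon)$. The leg therefore ends at altitude at least $A_i(y_i)+\varepsilon\eta-o(\varepsilon)$. For small $\varepsilon$, the whole new leg lies above the graph of $A_i$. Taking $i=N$ proves the claim about arrival. Inequality (3) also gives

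$$A_i(y_i)-A_{i+1}(y_i)=c\delta_i+\varepsilon\big(q_i-q_{i+1}+(p_{i+1}-p_i)\cdot w_i\big)\ge0. \tag{5}$$

*Step 4: Safety.* Let $E_i\subset\mathbb R^3$ be the old leg $i$ as flown, and let $E_{N+1}$ be the old arrival point. Put

$$U_i=E_i+\{(v,\zeta):\zeta\ge S|v|\}.$$

Each $U_i$ is convex, is closed under upward translation, and lies on or above the terrain. Let $\Sigma_i$ be the graph of $A_i$ over the segment $[y_{i-1},y_i]$. It suffices to show that $\Sigma_i\subset U_i\cup U_{i+1}$.

Write a point of this segment as $x=x_{i-1}+su_i+en_i$. Then $|e|\le\varepsilon d_i$. For small $\varepsilon$, the coordinate $s$ increases along the segment. Its initial value is $O(\varepsilon)$, and is at least $-\varepsilon d_i/\lambda$ by (4), or because $w_0=0$.

Suppose first that $s+\varepsilon d_i/\lambda\le\ell_i$. Then $x^*=x_{i-1}+(s+\varepsilon d_i/\lambda)u_i$ lies on the old leg. The vector $v=x-x^*$ satisfies

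$$u_i\cdot v=-\varepsilon d_i/\lambda,\qquad |v|\le\varepsilon d_i\sqrt{1+\lambda^2}/\lambda.$$

By (1), $S+\Gamma=m\sqrt{1+\lambda^2}$. Hence $A_i(x)$ exceeds the old altitude at $x^*$ by

$$\varepsilon q_i-p_i\cdot v\ \ge\ \varepsilon m d_i(\lambda+\lambda^{-1})-\Gamma|v|\ \ge\ S|v|.$$

So this part of $\Sigma_i$, which includes its initial point, lies in $U_i$.

If a part of $\Sigma_i$ remains, it begins at a point for which $x^*=x_i$. That point lies in the cone over the end of $E_i$. This cone is contained in $U_{i+1}$, since $E_{i+1}$ starts at or vertically below the end of $E_i$. The final point of $\Sigma_i$ also lies in $U_{i+1}$. For $i<N$, it is at or vertically above the initial point of $\Sigma_{i+1}$, by (5). For $i=N$, it is vertically above $E_{N+1}$. By convexity, the remaining part lies in $U_{i+1}$. ∎

### B. The Exponential Law

**Theorem 1.** Let $c\ge0$, let $R$ be a $(z,c)$-safe route with $N$ legs, and let $b>0$. There is a $(z+b,c)$-safe route $R'$ with at most $N$ legs such that $\Theta(R')\le\Theta(R)$ and

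$$L_c(R')\le L_c(R)-b\big(e^{\Theta(R')/\lambda}-1\big). \tag{6}$$

Equivalently, $R'$ arrives at least $be^{\Theta(R')/\lambda}$ higher than $R$.

*Proof.* Let $a$ be the arrival altitude of $R$, and fix $\eta>0$. Consider the set of $s\in[0,b]$ for which there is a $(z+(1+\eta)s,c)$-safe route with at most $N$ legs, turning $\Theta_s\le\Theta(R)$, and arrival altitude at least $a+se^{\Theta_s/\lambda}$. This set contains $0$ and is closed by Lemma 1(c). Let $s$ be its maximum. By Lemma 1(b), the corresponding route may be taken reduced.

Suppose $s<b$. Take $k=0$ and $q_i=\exp\big((\delta_1+\dots+\delta_{i-1})/\lambda\big)$. Condition (2) holds because

$$\frac{q_{i+1}-q_i}{q_{i+1}+q_i}=\tanh\frac{\delta_i}{2\lambda}\le\frac{\delta_i}{2\lambda}\le\frac1\lambda\tan\frac{\delta_i}2.$$

Lemma 2 gives a $(z+(1+\eta)(s+\varepsilon),c)$-safe route with turning at most $\Theta_s$ and arrival altitude at least $a+(s+\varepsilon)e^{\Theta_s/\lambda}$. This contradicts maximality, so $s=b$. Now let $\eta\to0$ and apply Lemma 1(c). ∎

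**Corollary 1.** If $P_B$ is reachable from $z$, then for every $b>0$ there is a plan that is safe from $z+b$, has loss at most $J(z)$, and has turning at most

$$\lambda\ln\big(1+\Delta(z)/b\big).$$

*Proof.* Apply Lemma 1(a) to an ALO plan, and then Theorem 1 with $c=0$ and reserve $b-\eta$. Every route has loss at least $M(P_B-P_A)$, so (6) bounds the turning by $\lambda\ln(1+\Delta(z)/(b-\eta))$. Let $\eta\to0$, using the Arzelà–Ascoli theorem and lower semicontinuity. ∎

### C. The Turning of ALO Trajectories

Theorem 1 constructs a route that turns little. The next result shows that every optimal plan obeys the same law.

**Theorem 2.** Every ALO plan $\gamma$ from altitude $z$ satisfies

$$e^{\Theta(\gamma)/\lambda}-1\ \le\ \liminf_{b\downarrow0}\frac{J(z)-J(z+b)}{b}. \tag{7}$$

*Proof.* Fix $S'>S$, and let $\lambda'$ be the corresponding value of (1). Introduce the $S'$-Lipschitz terrain

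$$h'(x)=\min_t\big(z-t+S'|x-\gamma(t)|\big)\ \ge\ h(x)+(S'-S)\operatorname{dist}(x,\gamma). \tag{8}$$

The plan $\gamma$ is safe from $z$ over $h'$.

We claim that it is the only such plan with loss at most $J(z)$. Let $\tilde\gamma$ be any such plan. Both plans are ALO over $h$. If $\tilde\gamma(t)=\gamma(t')$, then $t=t'$: otherwise, joining the higher arrival at this point to the remainder of the other plan would reduce the loss.

Suppose $(t_1,t_2)$ is a maximal interval on which $\tilde\gamma(t)\ne\gamma(t)$. There $\tilde\gamma$ avoids the track of $\gamma$, so by (8) it is strictly above $h$. Any short subarc can then be safely replaced by its chord. Optimality forces $M(\tilde\gamma(t')-\tilde\gamma(t))=t'-t$ locally. By the equality case of subadditivity, $\tilde\gamma$ is affine on $[t_1,t_2]$, and $M(\gamma(t_2)-\gamma(t_1))=t_2-t_1$. The same equality case now forces $\gamma=\tilde\gamma$ on this interval. This contradiction proves the claim.

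For $0<b<1$, work over $h'$ and apply Lemma 1(a) with $\eta=b^2$, followed by Theorem 1 with reserve $b-b^2$. We obtain a route $R_b$ that is $(z+b,0)$-safe over $h'$, and hence over $h$, with

$$J(z+b)\le L_0(R_b)\le J(z)-(b-b^2)\big(e^{\Theta(R_b)/\lambda'}-1\big).$$

By the Arzelà–Ascoli theorem and the claim, $R_b\to\gamma$ uniformly as $b\to0$. Thus $\Theta(\gamma)\le\liminf\Theta(R_b)$, which proves (7) with $\lambda'$ in place of $\lambda$. Let $S'\downarrow S$. ∎

**Corollary 2.** Let $P_B$ be reachable from $z_0$, and let $\Theta^*(z)$ be the supremum of the turning of all ALO plans from $z$. Then $\Theta^*(z)\le\lambda\ln(1+|J'(z)|)<\infty$ for almost every $z\ge z_0$. For every $T>0$,

$$\big|\{z\ge z_0:\Theta^*(z)\ge T\}\big|\ \le\ \frac{\Delta(z_0)}{e^{T/\lambda}-1}, \tag{9}$$

where $|\cdot|$ denotes Lebesgue outer measure.

*Proof.* The monotone function $J$ is differentiable almost everywhere, and $\int_{z_0}^\infty|J'|\,dz\le\Delta(z_0)$. Apply (7) and Markov's inequality. ∎

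The terrain enters (9) only through its slope bound and the detour loss. The number of ridges and the resolution of the map play no role.

## IV. Accounting for the Effect of Turns

Flying a polygonal plan unchanged can require a reserve of $c\Theta$ to pay for its turns. If the track may be adjusted, the altitude held for later turns grows during the earlier ones. Later turns are therefore discounted.

**Theorem 3.** Let $c>0$.

(a) Let a plan with loss $J$ and turning $\Theta\in[0,\infty]$ be safe from $z$, and let

$$b>c\lambda\big(1-e^{-\Theta/\lambda}\big). \tag{10}$$

Then there is a $(z+b,c)$-safe route with turning at most $\Theta$ that arrives at altitude at least $z-J$.

(b) For every $(z,0)$-safe route $R$, there is a $(z+c\lambda,c)$-safe route $R'$ with no more legs than $R$ and with $L_c(R')\le L_0(R)$.

*Proof.* We raise the turn coefficient gradually to $c$.

(a) Fix $\eta>0$. Lemma 1(a) gives a $(z+\eta,0)$-safe route $R_0$ with loss at most $J$ and finite turning $\Theta_0\le\Theta$. Choose $s_0\in(0,c)$ with $s_0\Theta_0\le\eta$, and put

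$$\rho=\lambda(1-e^{-\Theta_0/\lambda})+2\eta.$$

Consider the set of $s\in[s_0,c]$ for which there is a $(z+2\eta+\rho s,\,s)$-safe route with turning at most $\Theta_0$, with $\nu_\eta\le\nu_\eta(R_0)$, and with arrival altitude at least $z-J$. The route $R_0$ shows that this set contains $s_0$. A reduced route of this kind has at most $\nu_\eta(R_0)+1$ legs, so the set is closed by Lemma 1(b) and (c).

Suppose its maximum $s$ is less than $c$. By Lemma 1(b) and (d), we may take the corresponding route reduced, with all $\delta_i\le\eta$. Let $T_i=\delta_i+\dots+\delta_{N-1}$, with $T_N=0$, and put

$$q_i=\eta+\lambda\big(1-e^{-T_i/\lambda}\big).$$

The mean value theorem gives $\delta_ie^{-T_i/\lambda}\le q_i-q_{i+1}\le\delta_i\le\eta$. Therefore

$$q_{i+1}-q_i+\delta_i\le\frac{\delta_i(q_i-\eta)}{\lambda}\le\frac{\delta_i\,q_{i+1}}{\lambda}\le\frac{q_i+q_{i+1}}{\lambda}\tan\frac{\delta_i}2.$$

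This is (2) with $k=1$. Since $q_1+\eta\le\rho$ and no angle increases, Lemma 2 puts $s+\varepsilon$ in the set, a contradiction.

Thus the set contains $c$. The reserve used is $2\eta+\rho c$, which is less than $b$ when $\eta$ is small.

(b) The constants $q_i=\lambda$ satisfy (2) with $k=1$ on every reduced route, since $\delta\le2\tan(\delta/2)$. Consider the set of $s\in[0,c]$ for which some $(z+(\lambda+\eta)s,s)$-safe route, with no more legs than $R$, arrives at altitude at least $z-L_0(R)+\lambda s$. It contains $0$ and is closed. By Lemma 1(b) and Lemma 2, its maximum is $c$. Let $\eta\to0$ and apply Lemma 1(c). ∎

For $\Theta\ll\lambda$, the threshold in (10) is close to the additive allowance $c\Theta$ of [1]. Unlike that allowance, it never exceeds $c\lambda$.

## V. Reachability Scenarios

*First scenario: a spiral ledge.* A conical mountain with a low spiral lip shows that our constants are exact in still air.

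**Theorem 4.** Let $M(\xi)=m|\xi|$ and $S>m$, so that $\lambda=\sqrt{S^2/m^2-1}$.

(a) Over the class of $S$-Lipschitz terrains, $\lambda$ cannot be replaced by a smaller constant in (6), (7), (9) or Corollary 1.

(b) Let $c>0$, $0<\Theta<\infty$ and $0\le b<c\lambda(1-e^{-\Theta/\lambda})$. There are an $S$-Lipschitz terrain, endpoints, and an ALO plan of turning $\Theta$ from some altitude $z$, such that no $(z+b,c)$-safe route exists.

*Proof. The terrain.* Fix $\mu\in(0,\lambda)$, and put $\beta=\arctan\mu$ and $S_0=m/\cos\beta<S$. In polar coordinates $(r,\vartheta)$, let $\varphi=\vartheta-\mu\ln r$, taken modulo $2\pi$.

For small $\varphi_0\in(0,1)$, let $\omega$ be the continuous $2\pi$-periodic function that equals $-\varphi$ on $[-\varphi_0,0]$, vanishes on $[0,\pi]$, and is affine on $[\pi,2\pi-\varphi_0]$. Define

$$h=-S_0r+2m\sin\beta\;r\,\omega(\varphi),\qquad h(0)=0.$$

In the polar frame, a function $rg(\varphi)$ has gradient $(g-\mu g',\,g')$. Thus $\nabla h=-S_0(\cos2\beta,\sin2\beta)+O(\varphi_0)$ for $-\varphi_0<\varphi<0$, and $\nabla h=(-S_0,0)+O(\varphi_0)$ on the other pieces. Choose $\varphi_0$ so small that $h$ is $S$-Lipschitz and $2\varphi_0\sin\beta\le1-\sin\beta$.

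Place $P_A$ and $P_B$ on the spiral $\varphi=0$, at radii $r_A$ and $r_B=r_Ae^{\Theta/\mu}$. Put $z=h(P_A)$. Along the spiral, arclength satisfies $m\,ds=S_0\,dr$. The arc from $P_A$ to $P_B$ is therefore a plan that is safe from $z$, has turning $\Theta$, and arrives at altitude $h(P_B)$.

*A monotone quantity.* On the strip $|\varphi|\le\varphi_0$, put $\Phi=r(S_0+m\varphi\sin\beta)$. Let $e_r$ be the radial unit vector, and let $\tau=(\cos\beta,\sin\beta)$ in the polar frame. Then

$$h+\Phi=mr|\varphi|\sin\beta,\qquad\nabla\Phi=m\tau+m\varphi\sin\beta\;e_r.$$

Along any safe plan or route in the strip, define $Y=(\text{altitude}+\Phi)/r$. Safety means that $Y\ge m|\varphi|\sin\beta$. For motion in a unit direction $u$,

$$r\,dY\le\big[-m(1-\tau\cdot u)+(m\varphi\sin\beta-Y)\,e_r\cdot u\big]\,ds.$$

The coefficient of $e_r\cdot u$ lies in $[-2Y,0]$. If $e_r\cdot u\ge0$, the bracket is nonpositive. If $e_r\cdot u<0$, then $\tau\cdot u\le\sin\beta$, and the bracket is at most $2Y-m(1-\sin\beta)$. This is nonpositive while $Y\le m\varphi_0\sin\beta$. In addition, a turn through $\delta$ at radius $r$ lowers $Y$ by $c\delta/r$.

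A flight from $z+b$ starts with $Y=b/r_A$. Suppose $b/r_A<m\varphi_0\sin\beta$. The initial altitude is then negative, so the flight cannot reach the origin. It follows that $Y$ never increases, and that the flight stays in the narrower strip

$$|\varphi|\le b/(r_Am\sin\beta). \tag{11}$$

In particular, it arrives at altitude at most $h(P_B)+be^{\Theta/\mu}$. Taking $b=0$ shows that the spiral arc is ALO. For small $b>0$ we get $J(z)-J(z+b)\le b(e^{\Theta/\mu}-1)$. So (7) fails with any constant smaller than $\mu$, and $\mu<\lambda$ was arbitrary.

*Forced turning.* Given $\kappa>1$ and $\eta\in(0,1)$, fix a polygonal path inscribed in the spiral between radii $1$ and $\kappa$, with turning greater than $(1-\eta)\mu\ln\kappa$. Scale its vertex radii by a factor $r$, where $r_A\le r\le r_B/\kappa$. A flight first reaches these radii in increasing order. By (11), if $b/r_A$ is small, it does so at points close, relative to $r$, to the vertices of a similar copy of the path.

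Hence there is $Y_0\in(0,m\varphi_0\sin\beta)$, independent of $r$, $r_A$ and $r_B$, with the following property. If $b/r_A\le Y_0$, every safe flight from $z+b$ turns by at least $(1-\eta)\mu\ln\kappa$ strictly between its first arrivals at radii $r$ and $\kappa r$.

*Completion of (a).* Take $\kappa=e$, $r_B=e^nr_A$ and $b=Y_0r_A$. Every plan safe from $z+b$ turns by at least $T=(1-\eta)\mu n$. Since $\Delta(z)\le S_0r_B$, we have $\ln(1+\Delta(z)/b)\le n+O(1)$ as $n\to\infty$. For any $\lambda_1<(1-\eta)\mu$ and large $n$, it follows that

$$T>\lambda_1\ln(1+\Delta(z)/b).$$

Thus Corollary 1 fails with $\lambda_1$, and so does (6), which implies it. Moreover, $\Theta^*\ge T$ throughout $[z,z+b]$, and $b>\Delta(z)/(e^{T/\lambda_1}-1)$. So (9) fails as well. The constant $\lambda_1$ can be taken arbitrarily close to $\lambda$.

*Proof of (b).* Choose $\mu$ near $\lambda$, $\eta$ small and $n$ large, so that

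$$b<c(1-\eta)\frac{\Theta}{n}\sum_{j=1}^ne^{-j\Theta/(n\mu)}. \tag{12}$$

This is possible because the right side tends to $c\lambda(1-e^{-\Theta/\lambda})$. Put $\kappa=e^{\Theta/(n\mu)}$, and take $r_A$ so large that $b/r_A\le Y_0$.

For each $j=1,\dots,n$, a $(z+b,c)$-safe route must turn by at least $(1-\eta)\Theta/n$ between its first arrivals at radii $\kappa^{j-1}r_A$ and $\kappa^jr_A$. These turns occur at radii at most $\kappa^jr_A$. By (12), they lower $Y$ in total by more than its initial value $b/r_A$. This contradicts $Y\ge0$. ∎

*Second scenario: a Cessna 172.* The data of [1, App. C], in still air at sea-level density and a bank angle of $45^\circ$, give $m\approx0.0888$ and $c\approx15.2$ m/rad. The additive allowance for a total turning of $2\pi$ is about 95 m. The threshold in (10) takes the following approximate values.

| Steepest terrain | $\lambda$ | Reserve for $\Theta=2\pi$ | Reserve for any $\Theta$ |
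|---|---|---|---|
| $10^\circ$ | 1.7 | 25 m | 26 m |
| $20^\circ$ | 4.0 | 48 m | 60 m |
| $30^\circ$ | 6.4 | 61 m | 98 m |
| $45^\circ$ | 11.2 | 73 m | 170 m |

For slopes up to $20^\circ$ and $\Delta(z_0)=100$ m, Eq. (9) shows that the altitudes above $z_0$ from which an ALO plan turns by $4\pi$ or more have total measure below 5 m.

## VI. Conclusion

Over terrain of bounded slope, the sensitivity of an optimal glide to its initial altitude is at least exponential in its total turning. Optimal glides that turn a great deal exist, but only on an exponentially small set of initial altitudes. The same mechanism determines the worst-case reserve for turn losses, which in still air is exactly $c\lambda(1-e^{-\Theta/\lambda})$.

As in the turn accounting of [1], our turns cost altitude but have zero radius, so the figures above are not operational margins. In wind we have proved the bounds but not their sharpness. The adjusted routes come from a continuation argument, for which we claim no running time.

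## Appendix A. The Aerodynamic Model

In [1], the sink rate at airspeed $V\in[V_{stall},V_{max}]$ is $f(V)=K_{SR}(V^3+V_0^4/V)$. Let $W$ be the wind vector, and put $m=\min_V f(V)/V$.

**Proposition 1.** If $|W|<V_{max}$, then Assumption 1 holds.

*Proof.* For a heading $\psi$, let $e=(\cos\psi,\sin\psi)$, $n=e^\perp$ and $w=W\cdot e$. Put

$$H(\psi)=\max_V\frac{V+w}{f(V)}>0.$$

Since $f''>0$, the maximizer $V$ is unique. It is either an endpoint of the speed range or a solution of $f=(V+w)f'$. In the latter case $f'>0$ and $dV/dw=-f'^2/(ff'')$. Thus $V$ is continuous and piecewise smooth in $\psi$.

Let $\xi=(Ve+W)/f(V)$, so that $\xi\cdot e=H$. No flight advances more than $H$ in direction $e$ per unit of altitude, so $M(\xi)=1$. Let $\chi\in(-\pi/2,\pi/2)$ be the angle from $e$ to $\xi$, and let $\theta=\psi+\chi$ be the track angle. Differentiation gives $dH/d\psi=\xi\cdot n$ and $d\xi/d\psi=Qn$, where

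$$Q=\frac Vf\big(1+\sigma\tan^2\chi\big).$$

Here $\sigma=0$ when $V$ is held at an endpoint. Otherwise

$$\sigma=\frac{f'}{Vf''}=\frac{3V^4-V_0^4}{6V^4+2V_0^4}\in(0,\tfrac12).$$

In particular, $Q\ge V/f$ and $Q\cos^2\chi\le V/f\le1/m$.

We have $d\theta/d\psi=Q\cos\chi/|\xi|>0$. So $\xi$ traces the whole curve $M=1$, with continuous outward normal $e$. Hence $M$ is $C^1$ away from $0$, with $\nabla M(\xi)=e/H$. The $\psi$-derivative of $e/H$ is $\xi^\perp/H^2$. Writing $u=\xi/|\xi|$ and using $H=|\xi|\cos\chi$, we obtain

$$\frac{d}{d\theta}\nabla G(u)=\Big(\frac1{Q\cos^3\chi}-m\Big)u^\perp.$$

The coefficient is nonnegative. It equals $g+g''$ for $g(\theta)=G(\cos\theta,\sin\theta)$, and $g+g''\ge0$ is the convexity criterion for a positively homogeneous function on the plane. ∎

The turn loss of [1] is

$$c_0|\Delta\psi|+\frac{V_{g,1}^2-V_{g,0}^2}{2g},\qquad c_0=\frac{2K_{SR}\,(V_{stall}^4+V_0^4)}{g\sin2\phi}.$$

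Here $g$ is the gravitational acceleration, $\phi$ is the bank angle, and $V_{g,0},V_{g,1}$ are the ground speeds before and after the turn. In still air the second term vanishes, and $c=c_0$.

In wind, take $c=c_0\sup d\psi/d\theta$. The second terms telescope, so their partial sums are at most $E=(\max V_g^2-\min V_g^2)/(2g)$, with the extrema taken over all headings. A $(z,c)$-safe route is therefore safe from $z+E$ under the accounting of [1].

## Appendix B. Proof of Lemma 1

(a) Let $m_0=\min_{|u|=1}M(u)$. Inscribe a polygonal path at parameters $t_j$ with spacing at most $\tau$, and drop repeated vertices. On the leg ending at $\gamma(t_j)$, the loss so far is at most $t_j$, and the distance to $\gamma(t_j)$ is at most $\tau/m_0$. The route is thus $(z+S\tau/m_0,0)$-safe. Take $\tau$ small.

For (b) and (c), note that when entries are deleted from a list of leg directions, each new angle is at most the sum of the angles it replaces. Such a deletion cannot increase $\Theta$, $\nu_\eta$, or the turn loss accumulated before a retained leg.

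(b) If $\delta_i\in\{0,\pi\}$, delete $x_i$ and merge any repeated consecutive vertices. For $\delta_i=0$, the flight is unchanged. For $\delta_i=\pi$, this removes a retraced segment. The new directions form a sublist of the old ones, and each retained point is reached no lower than before. Repeat until the route is reduced.

(c) The loss of $R_j$ is at most $z_j-h(P_B)$, so the vertices are bounded. Pass to a subsequence on which the number of legs and $\nu_\eta$ are constant, and all vertices and directions converge. The safety inequalities pass to the limit, and the ceiling function is lower semicontinuous. Finally, delete the legs of zero length.

(d) Cut a corner of angle $\delta$ by a short chord that splits it into prescribed positive angles $\delta'$ and $\delta-\delta'$. As the chord shrinks, its altitude tends to the old altitude just after the turn, plus $c(\delta-\delta')>0$. A sufficiently short chord is therefore safe. By subadditivity of $M$, the rest of the route is no lower than before. Repeating this operation splits each corner into $\lceil\delta/\eta\rceil$ equal parts. ∎
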